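\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Optimal Acceleration of Langevin Dynamics\\ by Nearly Constant Preconditioners}
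\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bhattacharya and Jiang study Langevin Monte Carlo with a preconditioner that varies slightly in space, and they omit the usual divergence correction. With the correction, a preconditioner within $\beta\le1/2$ of the identity improves the relaxation rate of the diffusion by a factor of at most $1+\beta$. We show that without it the gain can be unbounded, while the target remains exactly invariant. Let the potential be smooth, with bounded higher derivatives and with Hessian between $\Lambda$ and $K\Lambda$, where $\Lambda$ has eigenvalues $\lambda_1=\lambda_2=\lambda_3\le\dots\le\lambda_p$. Then the best $L^2$ relaxation rate among such target-preserving preconditioners is
\[
\min_{k\le p}\Big\{\lambda_k+\beta\Big(\tr\Lambda\Big/\sum_{i\le k}\lambda_i^{-1}\Big)^{1/2}\Big\},
\]
up to factors polynomial in $K$ and independent of the dimension. Depending on the spectrum, this replaces the condition number $\kappa$ by $\sqrt\kappa$, by $\kappa^{1/4}$ or by a constant. The rate need not be attainable if $\lambda_1$ is simple. For a family of three-dimensional Gaussian targets, we prove that the square-root gain survives at a fixed step size and is optimal. Our preconditioners depend on the target.
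\end{abstract}

\section{Introduction}

Statistical inference often requires samples from a distribution $\Pi$ on $\R^p$ with density proportional to $e^{-g}$. When $mI\le\nabla^2g\le MI$, the cost of gradient-based samplers grows with the condition number $\kappa=M/m$, and preconditioning is the usual remedy. Bhattacharya and Jiang \cite{BJ} analyze the preconditioned Langevin Monte Carlo (LMC) algorithm
\begin{equation}\label{alg}
x_{k+1}=x_k-\gamma H(x_k)\nabla g(x_k)+\sqrt{2\gamma}\,H(x_k)^{1/2}\xi_{k+1},
\end{equation}
where $H(x)$ is positive definite and the $\xi_k$ are independent standard Gaussian vectors. This is the Euler scheme of the diffusion
\begin{equation}\label{sde}
dX_t=-H(X_t)\nabla g(X_t)\,dt+\sqrt2\,H(X_t)^{1/2}dB_t .
\end{equation}
They obtain geometric ergodicity and a central limit theorem (CLT) when $H$ has small oscillation. For constant $H\ge m_HI$ they show that \eqref{sde} approaches $\Pi$ at a rate of order $m\,m_H$. We ask how far this rate, and the variance in the CLT, can be improved by letting $H$ vary a little.

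One expects almost no improvement. The standard way to keep $\Pi$ invariant is to add the correction $\dv H=(\sum_j\partial_jH_{ij})_i$ to the drift \cite{MCF,Xif}. The corrected diffusion is reversible with Dirichlet form $\int\nabla f^\T H\nabla f\,d\Pi$. So if $H\le(1+\beta)I$, its spectral gap is at most $1+\beta$ times that for $H=I$. Leaving the correction out is known to cause bias in general \cite{RN}.

There is, however, no bias in \eqref{sde} when $\dv(e^{-g}\dv H)=0$, and the missing term then acts as a nonreversible drift. This drift can be strong even if $H$ is close to $I$. The gradient is large in the stiff directions of $g$, and a small off-diagonal entry of $H$ turns it into a velocity along the soft directions.

Our contributions are as follows. For smooth potentials with $\Lambda\le\nabla^2g\le K\Lambda$, we prove a limit on the speed-up that this mechanism can give (Theorem~\ref{thm:low}). When the least eigenvalue of $\Lambda$ has multiplicity at least three, we construct a preconditioner that attains the limit, up to a factor depending only on $K$ (Theorem~\ref{thm:up}). Both results concern the diffusion. For a three-dimensional Gaussian family with $\kappa\to\infty$, we also treat the algorithm \eqref{alg} at a fixed step size: order $\sqrt\kappa$ iterations are necessary and sufficient, against order $\kappa$ for constant preconditioners of the same size (Theorem~\ref{thm:disc}).

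Two measures of convergence appear in the statements. Let $P_t$ be the semigroup of \eqref{sde}, and suppose that it preserves $\Pi$. Following \cite{EL}, its relaxation time is
\[
\trel(H)=\inf\big\{t\ge0:\ \|P_tf\|_{L^2(\Pi)}\le e^{-1}\|f\|_{L^2(\Pi)}\ \text{whenever }\Pi f=0\big\}.
\]
The bounded Lipschitz distance $d(\mu,\nu)$ is the supremum of $|\mu\phi-\nu\phi|$ over $1$-Lipschitz functions $\phi$ with $|\phi|\le1$. We write $c,C$ for positive absolute constants and $C_K$ for constants of the form $CK^C$. Their values may change from line to line.

Section~\ref{sec:main} contains the results and Section~\ref{sec:ex} the examples. Appendices~\ref{app:cont} and~\ref{app:disc} contain the proofs.

\section{Main Results}\label{sec:main}

Section~\ref{sec:inf} determines the optimal relaxation time and its consequences for inference. Section~\ref{sec:samp} turns to approximate sampling.

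The closest earlier work follows three lines. The first optimizes the preconditioner of the corrected, reversible diffusion \cite{CTZ}, where the monotonicity noted above applies. The second adds a term to the dynamics: a nonreversible drift \cite{HHS}, optimized among linear drifts for Gaussian targets in \cite{LNP} and for the discretized chain in \cite{ZMSZ}; a time-dependent mixing flow \cite{CFIN}; or a Stratonovich noise \cite{LPV}. The third obtains a square-root speed-up by adding velocity variables \cite{CLW,EL}. We add neither terms nor variables to \eqref{alg}. To our knowledge, it was not known that an arbitrarily small change of $H$ can give an unbounded speed-up of \eqref{sde} without changing its stationary law.

\begin{assumption}\label{as:g}
The function $g$ is smooth, its derivatives of each order at least two are bounded, and $\Lambda\le\nabla^2g\le K\Lambda$. Here $K\ge1$, and $\Lambda$ is a symmetric matrix with eigenvalues $0<\lambda_1\le\dots\le\lambda_p$.
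\end{assumption}

None of our constants depends on the bounds for the higher derivatives. The target need not be Gaussian or a product.

\begin{assumption}\label{as:H}
The matrix field $H$ is symmetric and smooth, with bounded first derivatives. It satisfies $\|H(x)-I\|_2\le\beta$ for all $x$, where $0<\beta\le1/2$, and $\Pi$ is invariant for \eqref{sde}.
\end{assumption}

We denote by $\cH_\beta$ the set of such $H$. The centre $I$ is a normalization: the substitution $x\mapsto H_0^{1/2}x$ covers preconditioners between $(1-\beta)H_0$ and $(1+\beta)H_0$. The key quantity is
\begin{equation}\label{rate}
r_\beta=\min_{1\le k\le p}\left\{\lambda_k+\beta\left(\frac{\tr\Lambda}{\lambda_1^{-1}+\dots+\lambda_k^{-1}}\right)^{1/2}\right\}.
\end{equation}
The second term is the available speed $\beta\sqrt{\tr\Lambda}$ divided by the width of the target in its $k$ softest directions.

\subsection{Relaxation and Inference}\label{sec:inf}

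\begin{theorem}\label{thm:low}
Under Assumption~\ref{as:g}, every $H\in\cH_\beta$ satisfies $\trel(H)\ge 1/(2Kr_\beta)$.
\end{theorem}

\begin{theorem}\label{thm:up}
Let Assumption~\ref{as:g} hold with $\lambda_1=\lambda_2=\lambda_3$, and let $0<\beta\le1/2$. There is an $H\in\cH_\beta$ such that
\begin{equation}\label{decay}
\|P_tf-\Pi f\|_{L^2(\Pi)}\le5\,e^{-t\,r_\beta/C_K}\,\|f-\Pi f\|_{L^2(\Pi)}
\end{equation}
for all $t\ge0$ and $f\in L^2(\Pi)$. Consequently
\[
\frac1{2Kr_\beta}\le\inf_{H\in\cH_\beta}\trel(H)\le\frac{C_K}{r_\beta}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:cont}.

\begin{remark}
The construction has two parts. We first build a steady $\Pi$-preserving flow along thin periodic pipes. The position of a particle within a period plays the role of a velocity. We then write this flow as the divergence of a small symmetric matrix field.

Several ingredients are borrowed. Disjoint pipes are the Mikado flows of \cite{DS}, and the way they enhance diffusion is Taylor dispersion \cite{Tay}. Integration along oblique lines is familiar from Korn-type inequalities \cite{Str}. Our test function is modelled on the hypocoercivity method of \cite{DMS}. Theorem~\ref{thm:low} is a singular value bound in the spirit of \cite{EL}.
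\end{remark}

If $\lambda_3/\lambda_1$ is merely bounded, we may lower $\lambda_2$ and $\lambda_3$ to $\lambda_1$ and enlarge $K$ by that ratio. Some hypothesis of this kind is necessary.

\begin{prop}\label{prop:one}
Let $p\ge2$ and $\Pi=N(0,\Lambda^{-1})$. Every $H\in\cH_\beta$ satisfies
\[
\trel(H)\ge\frac{c}{\lambda_1\,(1+\beta^2\tr\Lambda/\lambda_2)} .
\]
\end{prop}

For $p=2$ this gives $\trel\ge c/\lambda_1$, although $r_\beta\ge\beta\sqrt{\lambda_1\lambda_2}$.

We next consider time averages. Let $H\in\cH_\beta$, $X_0\sim\Pi$ and $f\in L^2(\Pi)$. By Lemma~\ref{lem:gen} below, $P_t$ converges exponentially in $L^2(\Pi)$. Hence, by \cite{Bha}, $T^{-1/2}\int_0^T(f(X_t)-\Pi f)\,dt$ converges in law to $N(0,\sigma^2_H(f))$, where
\[
\sigma_H^2(f)=2\int_0^\infty\Cov_\Pi(f,P_tf)\,dt .
\]
Integrating \eqref{decay} gives the following bound.

\begin{coro}
For the preconditioner of Theorem~\ref{thm:up}, $\sigma_H^2(f)\le C_K\,r_\beta^{-1}\Var_\Pi(f)$ for all $f\in L^2(\Pi)$.
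\end{coro}

For the one-dimensional projections considered in \cite[Corollary 1]{BJ}, the condition number can disappear even in dimension three.

\begin{prop}\label{prop:clt}
Let $\Pi=N(0,\Lambda^{-1})$ with $\Lambda=\diag(\kappa^{-1},\kappa^{-1},1)$ and $\kappa\ge\beta^{-2}$. Then
\[
c\beta^{-2}\le\inf_{H\in\cH_\beta}\ \sup_{f\ \mathrm{linear},\,f\ne0}\ \frac{\sigma_H^2(f)}{\Var_\Pi(f)}\le C\beta^{-2}.
\]
\end{prop}

For $H=I$ the supremum equals $2\kappa$. The two propositions are proved in Appendix~\ref{app:cont}.

\subsection{Approximate Sampling}\label{sec:samp}

The Wasserstein guarantee in \cite[Theorem 4]{BJ} uses a time horizon proportional to $1/(m\,m_H)$. From a start with finite $\chi^2$-divergence, the diffusion can do with a horizon proportional to $1/r_\beta$.

\begin{coro}
For the preconditioner of Theorem~\ref{thm:up} and any initial law $\nu$,
\[
W_2(\nu P_T,\Pi)\le8\,\big(\chi^2(\nu\,\|\,\Pi)/\lambda_1\big)^{1/2}\,e^{-Tr_\beta/C_K}.
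\]
\end{coro}
\begin{proof}
The adjoint of $P_T$ also satisfies \eqref{decay}. Apply it to $d\nu/d\Pi$, and use Talagrand's inequality $W_2^2\le2\,\mathrm{KL}/\lambda_1\le2\chi^2/\lambda_1$ \cite{BGL}.
\end{proof}

A gain in continuous time could in principle be lost to a smaller step size. The next theorem shows that this need not happen.

\begin{theorem}\label{thm:disc}
Fix $\beta,\epsilon\in(0,1/2]$ and $\gamma\in(0,1]$. Let $g(x)=x^\T\Lambda x/2$ with $\Lambda=\diag(\kappa^{-1},\beta\kappa^{-1/2},1)$. Run \eqref{alg} from $x_0=0$, and let $\Delta_N$ be the distance $d$ between the law of $\Lambda^{1/2}x_N$ and $N(0,I)$. The following hold for all sufficiently large $\kappa$.
\begin{enumerate}
\item[(i)] For some $H\in\cH_\beta$, we have $\Delta_N\le\epsilon+\gamma$ at $N=\lceil C\log^2(1/\epsilon)\sqrt\kappa/(\beta\gamma)\rceil$.
\item[(ii)] For every measurable symmetric $H$ with $\|H-I\|_2\le\beta$, we have $\Delta_N\ge1/2$ for all $N\le\sqrt\kappa/(60\beta\gamma)$.
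\item[(iii)] If this $H$ is constant, then $\Delta_N\ge1/2$ for all $N\le\kappa/(300\gamma)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:disc}. No pipes are needed here, because the middle coordinate serves as the velocity. Part (ii) does not assume that $H$ preserves $\Pi$.

\section{Examples}\label{sec:ex}

\subsection{Targets with Two Scales}

Let $\Lambda$ have $k$ eigenvalues equal to $m$ and $p-k$ equal to $M$, with $3\le k<p$, and put $\kappa=M/m$. Assumption~\ref{as:g} covers $g(x)=g_*(\Lambda^{1/2}x)$ for any potential $g_*$ that satisfies it with $\Lambda=I$. Suitably rescaled, the strongly log-concave mixture and Gaussian-cosine examples of \cite{BJ} are such potentials. Up to absolute constants,
\[
r_\beta\asymp\min\Big\{M,\ m+\beta\sqrt{mM(p-k)/k}\Big\}.
\]
For fixed $K$, the usual relaxation time is of order $\kappa/M$. If $k=p/2$, the optimal one is of order $\min\{\kappa,\sqrt\kappa/\beta\}/M$. If $p-k\ge k\kappa/\beta^2$, it is of order $1/M$.

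This can happen under the oscillation condition of \cite[Assumption 2]{BJ}. That condition holds for $K=1$ and $\beta=\kappa^{-2}/10$. With $k=3$ and $p\ge300\kappa^5+3$, it therefore admits a preconditioner that removes the condition number from the relaxation time.

\subsection{A Chain of Nonlinear Springs}

Let $g=\sum_{l=0}^NV(z_{l+1}-z_l)$, with $z_l\in\R^3$ and $z_0=z_{N+1}=0$. Suppose that $V$ satisfies Assumption~\ref{as:g} with $\Lambda=I$. Then $g$ satisfies it with $\Lambda$ equal to three copies of the discrete Dirichlet Laplacian. We have $\tr\Lambda=6N$ and $\lambda_1^{-1}\asymp\tr\Lambda^{-1}\asymp N^2$, so
\[
r_\beta\asymp N^{-2}+\beta N^{-1/2}.
\]
For fixed $\beta$ and $K$, the relaxation time falls from order $N^2$ to order $N^{1/2}$, the fourth root of the condition number.

\subsection{Concluding Remarks}
\begin{enumerate}
\item Theorems~\ref{thm:low} and~\ref{thm:up} identify the best rate that a nearly constant, target-preserving preconditioner can give. The gain comes entirely from omitting the correction.
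\item These results describe the limits of the scheme \eqref{alg} and are not a practical recipe. Our $H$ uses $\Lambda$ and line integrals involving $g$. A user who knows $\Lambda$ and may leave the neighbourhood of $I$ can take $H=\Lambda^{-1}$.
\item We have not quantified the step size needed to follow the diffusion of Theorem~\ref{thm:up}. Our only result on iteration counts is Theorem~\ref{thm:disc}.
\item We do not know the optimal relaxation time when $\lambda_1=\lambda_2\ll\lambda_3$.
\end{enumerate}

\appendix
\section{Continuous Time Analysis}\label{app:cont}

\subsection{Preliminaries}

We rotate the coordinates so that $\Lambda=\diag(\lambda_1,\dots,\lambda_p)$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the Hermitian product and norm of $L^2(\Pi)$, summed over components for arrays. The adjoint of $\partial_i$ is $\partial_i^*=-\partial_i+\partial_ig$. Since $\partial_l\partial_i^*=\partial_i^*\partial_l+\partial_i\partial_lg$, every vector field $V\in W^{1,2}(\Pi)$ satisfies
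\begin{equation}\label{sko}
\Big\|\sum_i\partial_i^*V_i\Big\|^2=\sum_{i,l}\ip{\partial_lV_i}{\partial_iV_l}+\ip{\nabla^2g\,V}{V}.
\end{equation}
Put $D_i=\lambda_i^{-1/2}\partial_i$. The matrix $(D_iD_lg)$ lies between $I$ and $KI$. So, for any set $E$ of indices,
\begin{equation}\label{sko2}
\Big\|\sum_{i\in E}D_i^*V_i\Big\|^2\le\sum_{i,l\in E}\|D_lV_i\|^2+K\sum_{i\in E}\|V_i\|^2,
\qquad \|vD_ig\|\le2\|D_iv\|+\sqrt K\|v\|.
\end{equation}
The second bound follows from the first because $vD_ig=D_iv+D_i^*v$.

We use two standard facts about a smooth potential with Hessian at least $\lambda I$ \cite{BGL}. Its Gibbs measure has Poincar\'e constant at most $1/\lambda$, and $\nabla^*\nabla$ is essentially self-adjoint on $C_c^\infty$. We also use the following theorem.

\begin{lemma}[{Wei \cite[Theorem 1.3]{Wei}}]\label{lem:wei}
Let $L$ generate a contraction semigroup on a complex Hilbert space. If $\|(\mathrm i\tau-L)f\|\ge\Psi\|f\|$ for all $\tau\in\R$ and all $f$ in its domain, then $\|e^{tL}\|\le e^{\pi/2-t\Psi}$.
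\end{lemma}

\begin{lemma}\label{lem:gen}
Let $H$ be symmetric and smooth, with bounded first derivatives and $\|H-I\|_2\le1/2$. Put $b=\dv H$. Then $\Pi$ is invariant for \eqref{sde} if and only if $\sum_i\partial_i^*b_i=0$. In that case $C_c^\infty$ is a core for the generator $L$ in $L^2(\Pi)$. The domain of $L$ lies in $W^{1,2}(\Pi)$, and for $f$ in the domain and $h\in W^{1,2}(\Pi)$,
\begin{equation}\label{form}
-\ip{Lf}{h}=\cE(f,h)+\cA(f,h),
\end{equation}
where $\cE(f,h)=\ip{H\nabla f}{\nabla h}$ and $\cA(f,h)=\ip{b\cdot\nabla f}{h}=-\ip f{b\cdot\nabla h}$. In particular, $\|P_tf\|\le e^{-\lambda_1t/2}\|f\|$ when $\Pi f=0$.
\end{lemma}
\begin{proof}
The coefficients of \eqref{sde} are locally Lipschitz with linear growth, so its martingale problem is well posed. On $C_c^\infty$ we have $Lf=-\nabla^*(H\nabla f)-b\cdot\nabla f$. Thus $\Pi(Lf)=0$ for all such $f$ exactly when $\sum_i\partial_i^*b_i=0$. This is equivalent to invariance by Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}.

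Suppose that a real $v\in L^2(\Pi)$ is orthogonal to $(1-L)C_c^\infty$. By elliptic regularity, $v$ is a smooth solution of $v+\nabla^*(H\nabla v)-b\cdot\nabla v=0$. Testing against $\zeta^2v$, with $\zeta\in C_c^\infty$ and $0\le\zeta\le1$, gives
\[
\|\zeta v\|^2\le\int v^2\big(2|\nabla\zeta|^2+|b||\nabla\zeta|\big)\,d\Pi .
\]
As $b$ is bounded, letting $\zeta\uparrow1$ with $\nabla\zeta\to0$ uniformly shows that $v=0$. Hence $C_c^\infty$ is a core. On it, \eqref{form} holds and $-\operatorname{Re}\ip{Lf}f=\cE(f,f)\ge\|\nabla f\|^2/2$. The remaining claims follow by closure and the Poincar\'e inequality.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:low} and Propositions~\ref{prop:one} and~\ref{prop:clt}}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $\ell_i=x_i-\Pi x_i$. Integration by parts gives $\|\partial_ig\|^2=\Pi(\partial_i^2g)\le K\lambda_i$ and $\ip{\ell_i}{\partial_ig}=1$. Therefore $\|\ell_i\|^2\ge1/(K\lambda_i)$. By It\^o's formula and invariance, $\|P_t\ell_i-\ell_i\|\le t\|(H\nabla g)_i\|$.

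Fix $k$ and put $s=\sum_{i\le k}\lambda_i^{-1}$, so that $\sum_{i\le k}\lambda_i\le\lambda_k^2s$. For $t>\trel(H)$,
\[
(1-e^{-1})\sqrt{s/K}\le\Big(\sum_{i\le k}\|P_t\ell_i-\ell_i\|^2\Big)^{1/2}\le t\sqrt K\big(\lambda_k\sqrt s+\beta\sqrt{\tr\Lambda}\big).
\]
Divide by $\sqrt s$ and minimize over $k$.
\end{proof}

For the propositions, let $\Pi=N(0,\Lambda^{-1})$, $H\in\cH_\beta$ and $b=\dv H$. By \eqref{sko}, $\|\partial_j^*v\|^2=\|\partial_jv\|^2+\lambda_j\|v\|^2$. Hence
\begin{equation}\label{b1}
|\ip v{b_1}|=\Big|\sum_j\ip{\partial_j^*v}{(H-I)_{1j}}\Big|\le\beta\big(\|\nabla v\|^2+\tr\Lambda\,\|v\|^2\big)^{1/2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Testing $\sum_i\partial_i^*b_i=0$ against functions of $x_1$ shows that $\E[b_1\mid x_1]=0$. So we may replace $v$ in \eqref{b1} by $v-\E[v\mid x_1]$. This function has gradient norm at most $\|\nabla v\|$ and norm at most $\|\nabla v\|/\sqrt{\lambda_2}$.

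Take $v_t=P_tx_1$. By \eqref{form},
\[
\Big|\frac d{dt}\ip{v_t}{x_1}\Big|\le Q\|\nabla v_t\|,\qquad Q=\tfrac32+\beta(1+\tr\Lambda/\lambda_2)^{1/2},
\]
and $\int_0^\infty\|\nabla v_t\|^2dt\le\|x_1\|^2=1/\lambda_1$. For $t>\trel(H)$, integration and the Cauchy--Schwarz inequality give $(1-e^{-1})/\lambda_1\le Q\sqrt{t/\lambda_1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Put $z=(x_1,x_2)/\sqrt\kappa$. For $H\in\cH_\beta$, let $v$ be the centred solution of $-Lv=z_1$. Then $\sigma_H^2(z_1)=2\ip{z_1}v=2\cE(v,v)$.

For the lower bound, take $h=z_1$ in \eqref{form}, and use \eqref{b1} and $\|v\|^2\le\kappa\|\nabla v\|^2$:
\[
1=\cE(v,z_1)-\kappa^{-1/2}\ip v{b_1}\le\big(\tfrac32\kappa^{-1/2}+2\beta\big)\|\nabla v\|\le4\beta\,\sigma_H(z_1).
\]

For the upper bound, let
\[
G=\frac{(z_2,-z_1,0)}{\sqrt{1+|z|^2}},\qquad H=I-\beta\tanh(x_3)\,(Ge_3^\T+e_3G^\T).
\]
We have $|G|\le1$, $\dv G=0$ and $G\cdot\nabla g=0$. So $b=-\beta\tanh'(x_3)G$, and $H\in\cH_\beta$ by Lemma~\ref{lem:gen}. Let $\alpha=\Pi(\tanh'(x_3))$ and $\phi=\sqrt\kappa\,z_2\sqrt{1+|z|^2}/(\alpha\beta)$. Then
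\[
b\cdot\nabla\phi=\alpha^{-1}\tanh'(x_3)z_1,\qquad\|\nabla\phi\|\le C/\beta,\qquad\ip{z_1}\phi=0 .
\]
Taking $h=\phi$ in \eqref{form} gives $\ip v{b\cdot\nabla\phi}=\cE(v,\phi)$. Therefore
\[
\cE(v,v)=\ip v{z_1}=\cE(v,\phi)+\big\langle v,(1-\alpha^{-1}\tanh'(x_3))z_1\big\rangle\le C\beta^{-1}\|\nabla v\|.
\]
The last step uses the Poincar\'e inequality in $x_3$. Thus $\sigma_H^2(z_1)\le C\beta^{-2}$, and the same holds for $z_2$ by rotation. If $-Lv=x_3$, then $\cE(v,v)=\Pi(\partial_3v)\le\|\nabla v\|$, so $\sigma_H^2(x_3)\le C$. Finally, $\sigma_H$ is a seminorm.
\end{proof}

\subsection{Construction of the Preconditioner}\label{sec:constr}

We shall construct $H$ with $\|H-I\|_2\le A_K\beta$, where $A_K\ge3K$ is a constant of the form $CK^C$ and $\beta\le1/(2A_K)$. The parameter $\beta$ is adjusted at the end.

Replacing $g$ by $g(\cdot/\sqrt r)$ divides $\Lambda$ and $r_\beta$ by $r$. It also divides the generator by $r$, after the same rescaling of $H$. So we may assume that $r_\beta=1$.

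Call an index $i$ \emph{soft} if $\lambda_i\le1/2$, and \emph{stiff} otherwise. If there is no soft index, then $H=I$ has spectral gap at least $1/2$ and we are done. Otherwise the soft indices are $1,\dots,n$ with $n\ge3$. From now on $i,k,l$ denote soft indices, $j$ denotes a stiff index, and $D=(D_1,\dots,D_n)$. Put
\[
\Sigma_0=\sum_i\lambda_i^{-1},\qquad\Sigma_1=\sum_j\lambda_j .
\]
The term $k=n$ in \eqref{rate} gives $\Sigma_0\le4\beta^2\tr\Lambda$. Hence $\sum_i\lambda_i\le\Sigma_0/4\le\tr\Lambda/2$, so $\Sigma_1\ge\tr\Lambda/2$ and
\begin{equation}\label{eps}
\varepsilon:=(\Sigma_0/\Sigma_1)^{1/2}\le3\beta\le1/K.
\end{equation}

\paragraph{The pipes.}
Give each soft index a partner $i'$, with $1'=2$ and $i'=i-1$ for $i\ge2$. Let $\cN_i=\{1,2,3,i'\}\setminus\{i\}$. Define a colour by $c(i)=i$ for $i\le4$, $c(i)=5$ for odd $i\ge5$, and $c(i)=6$ for even $i\ge6$. Fix nonzero real smooth $1$-periodic functions $\phi_1,\dots,\phi_6$ with disjoint supports, and set
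\[
q_i(x)=\nu_{c(i)}\prod_{k\in\cN_i}\phi_{c(i)}(x_k).
\]
The constants $\nu_1,\dots,\nu_6$ are chosen so that $(\partial_{i'}q_i)^2$ has mean one over a period. The following properties will be used repeatedly.
\begin{enumerate}
\item[(P1)] We have $|\cN_i|\le4$, and the map $i\mapsto i'$ is at most two-to-one. Also $\lambda_k\le\lambda_i$ for $k\in\cN_i$. This is where $\lambda_1=\lambda_2=\lambda_3$ is needed.
\item[(P2)] The set $\cN_i$ contains no index of colour $c(i)$. If $l\ne i$ and $c(l)=c(i)$, then $i'\notin\cN_l$.
\item[(P3)] If $c(l)\ne c(i)$, then $q_i$ and $q_l$ have disjoint supports, because $\cN_i\cap\cN_l\ne\emptyset$.
\end{enumerate}

\paragraph{The flow.}
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$ and has $|\chi'|\le2$. Let $R=16K$ and
\[
\theta_i=\chi(\partial_ig)\chi(\partial_{i'}g),\qquad a_j=\chi(D_jg/R),\qquad\omega_j=\lambda_j/\Sigma_1,\qquad a=\sum_j\omega_ja_j .
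\]
The Hessian bound gives $|D\theta_i|\le4K$ and $|Da_j|\le2K/R$. Define
\[
b^j=\sum_i\lambda_i^{-1/2}\Big[\partial_{i'}^*(a_j\theta_iq_i)\,e_i-\partial_i^*(a_j\theta_iq_i)\,e_{i'}\Big],\qquad b=\sum_j\omega_jb^j .
\]
Only the soft components of $b$ are nonzero. The operators $\partial_i^*$ commute, so $\sum_i\partial_i^*b_i=0$. On the support of $\theta_i$ we have $|\partial_ig|,|\partial_{i'}g|\le2$. Together with (P1), this gives
\begin{equation}\label{bj}
|b^j_i|\le C_K\lambda_i^{-1/2},\qquad\operatorname{supp}b^j\subset\{|\partial_jg|\le2R\sqrt{\lambda_j}\}.
\end{equation}
The derivatives of $b^j$ are bounded as well.

\begin{lemma}\label{lem:real}
There is a smooth symmetric matrix field $S$, with bounded first derivatives, such that $\dv S=b$ and $\|S\|_2\le A_K\beta$.
\end{lemma}
\begin{proof}
Let $\delta_{ij}=\varepsilon\sqrt{\lambda_i\lambda_j}$ and $v_{ij}^\pm=e_j\pm\delta_{ij}e_i$. By \eqref{eps}, the derivative of $\partial_jg$ along $v_{ij}^\pm$ is at least $\lambda_j-\varepsilon K\lambda_i\lambda_j\ge\lambda_j/2$. So on each line $x+tv_{ij}^\pm$, the field $b^j$ vanishes outside a $t$-interval of length $8R/\sqrt{\lambda_j}$. The functions
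\[
U_{ij}^\pm(x)=\omega_j\int_{-\infty}^0b_i^j(x+tv_{ij}^\pm)\,dt
\]
are therefore smooth with bounded derivatives. They satisfy $v_{ij}^\pm\cdot\nabla U_{ij}^\pm=\omega_jb_i^j$. By \eqref{bj}, $|U_{ij}^\pm|\le C_K\Sigma_1^{-1}\sqrt{\lambda_j/\lambda_i}$. Set
\[
S=\sum_{i,j}\frac1{2\delta_{ij}}\Big[U_{ij}^+\,v_{ij}^+(v_{ij}^+)^\T-U_{ij}^-\,v_{ij}^-(v_{ij}^-)^\T\Big].
\]
For constant $v$ we have $\dv(Uvv^\T)=(v\cdot\nabla U)v$. Hence $\dv S=\sum_{i,j}\omega_jb_i^je_i=b$. For $z\in\R^p$,
\[
|z^\T Sz|\le\frac{C_K}{\Sigma_1}\sum_{i,j}\sqrt{\frac{\lambda_j}{\lambda_i}}\Big(\frac{z_j^2}{\delta_{ij}}+\delta_{ij}z_i^2\Big)
=C_K\Big(\frac{\Sigma_0}{\varepsilon\Sigma_1}\sum_jz_j^2+\varepsilon\sum_iz_i^2\Big)=C_K\varepsilon|z|^2 .
\]
By \eqref{eps} we may take $A_K=3\max\{K,C_K\}$.
\end{proof}

We put $H=I+S$. By Lemma~\ref{lem:gen}, $H\in\cH_{A_K\beta}$. If $f$ is smooth with compactly supported gradient and $h$ is smooth, integration by parts gives
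\begin{equation}\label{Aform}
\cA(f,h)=\sum_i\lambda_i^{-1/2}\Big[\ip{a\theta_iq_i\,\partial_if}{\partial_{i'}h}-\ip{a\theta_iq_i\,\partial_{i'}f}{\partial_ih}\Big].
\end{equation}

\subsection{The Resolvent Bound}

\begin{prop}\label{prop:res}
For this $H$, we have $\|(\mathrm i\tau-L)f\|\ge\|f\|/C_K$ for all $\tau\in\R$ and all centred $f$ in the domain of $L$.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:gen}, we may assume that $f$ is a constant plus a complex function in $C_c^\infty$, with $\Pi f=0$ and $\|f\|=1$. Put $F=(\mathrm i\tau-L)f$ and $\eta=\|F\|+\|\nabla f\|$. Then
\begin{equation}\label{weak}
\ip Fh=\mathrm i\tau\ip fh+\cE(f,h)+\cA(f,h).
\end{equation}
Taking $h=f$ and real parts gives $\|\nabla f\|^2\le2\|F\|$. It thus suffices to prove $\eta\ge1/C_K$, and we may assume $\eta\le1$. Below, $O(\eta)$ means a quantity of modulus at most $C_K\eta$.

\medskip\noindent\emph{Step 1: the soft marginal.}
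Let $y=(x_1,\dots,x_n)$, and let $\Pi_0\propto e^{-g_0(y)}$ be its law under $\Pi$. The function $g_0$ is smooth, and
\[
D^2g_0=\E[D^2g\mid y]-\Cov(Dg\mid y).
\]
The function $g-\frac12\sum_i\lambda_ix_i^2$ is convex, so $D^2g_0\ge I$ by Pr\'ekopa's theorem on marginals of log-concave functions \cite{Pre}. Hence $I\le D^2g_0\le KI$ and $\Cov(Dg\mid y)\le KI$. We denote adjoints in $L^2(\Pi_0)$ by $\dagger$. Both \eqref{sko} and \eqref{sko2} hold for them, with $g_0$ in place of $g$.

Let $f_0=\E[f\mid y]$. The Poincar\'e inequality in the stiff variables gives $\|f-f_0\|^2\le2\eta^2$. Moreover,
\[
Df_0=\E[Df\mid y]-\Gamma,\qquad\Gamma=\E[(f-f_0)Dg\mid y],\qquad\|\Gamma\|\le\sqrt{2K}\,\eta .
\]
Since $\lambda_i\le1$, we obtain, for every vector field $w$ depending only on $y$,
\begin{equation}\label{marg}
\|\nabla f_0\|=O(\eta),\qquad|\ip{Df}w-\ip{Df_0}w|\le C_K\eta\|w\|.
\end{equation}

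\medskip\noindent\emph{Step 2: the test function.}
The operator $\cG=\sum_iD_i^\dagger D_i$ is at least $1$ on centred functions. Let $u$ be the centred solution of $(\tau^2+\cG)u=f_0$, which is smooth, and put $w=Du$. The spectral theorem gives
\begin{equation}\label{w0}
\|\cG u\|\le1,\qquad\|u\|\le\|w\|\le(1+\tau^2)^{-1/2}.
\end{equation}
By \eqref{sko} and closure, $\|D^2v\|\le\|\cG v\|$ for all $v$ in the domain of $\cG$. Differentiating the equation for $u$ gives
\[
(\tau^2+\cG)\partial_ku=\partial_kf_0-\sum_i(\partial_kD_ig_0)w_i .
\]
Both $\partial_ku$ and the right side are in $L^2$. So $\partial_ku$ lies in the domain of $\cG$, by essential self-adjointness. Summing squares over $k$, we conclude that
\begin{equation}\label{w1}
\|\nabla w\|\le\|Dw\|\le1,\qquad\|\nabla Dw\|\le\|\nabla f_0\|+K\|w\|\le C_K .
\end{equation}

Our test function is
\[
h=\sum_l\partial_{l'}^\dagger(q_lw_l).
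\]
Its derivatives are $\partial_kh=h_k+\sqrt{\lambda_k}\,\rho_k$, where
\[
h_k=\sum_{l:\,k\in\cN_l}\partial_{l'}^\dagger\big((\partial_kq_l)w_l\big),\qquad
\rho_k=\sum_l\partial_{l'}^\dagger(q_lD_kw_l)+\sum_l(D_k\partial_{l'}g_0)\,q_lw_l .
\]
By \eqref{sko} and (P1), $\|\sum_l\partial_{l'}^\dagger(\psi_lV_l)\|^2\le C_K\sum_l(\|V_l\|^2+\|\nabla V_l\|^2)$ whenever $|\psi_l|+|\nabla\psi_l|\le C$. Apply this to $h$, to each $h_k$ and to the first sum in each $\rho_k$. Each $l$ occurs in at most four of the $h_k$, and the matrix $(D_k\partial_lg_0)$ has norm at most $K$. So \eqref{w0} and \eqref{w1} give
\[
\|h\|^2+\sum_k\|h_k\|^2+\sum_k\|\rho_k\|^2\le C_K,\qquad\|\nabla h\|\le C_K .
\]
Also $\tau\ip fh=\sum_l\ip{\partial_{l'}f_0}{\tau q_lw_l}=O(\eta)$, by \eqref{marg} and \eqref{w0}. Now \eqref{weak} yields
\begin{equation}\label{small}
\cA(f,h)=O(\eta).
\end{equation}

\medskip\noindent\emph{Step 3: averaging over the pipes.}
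Insert $\partial_kh=h_k+\sqrt{\lambda_k}\rho_k$ into \eqref{Aform}. As $\lambda_{i'}\le\lambda_i$, the terms containing $\rho$ sum to $O(\eta)$. By (P2) and (P3), $q_ih_i=0$ and
\[
q_ih_{i'}=q_i\,\partial_{i'}^\dagger\big((\partial_{i'}q_i)w_i\big)=\mu_iw_i+q_i(\partial_{i'}q_i)\,\partial_{i'}^\dagger w_i,\qquad\mu_i:=-q_i\partial_{i'}^2q_i .
\]
By \eqref{sko2}, $\lambda_i^{-1/2}\|\partial_{i'}^\dagger w_i\|\le\|Dw_i\|+\sqrt K\|w_i\|$. So the last term also contributes $O(\eta)$ in total. With $\tilde w_i=a\theta_iw_i$, we have shown
\[
\cA(f,h)=\sum_i\ip{D_if}{\mu_i\tilde w_i}+O(\eta),\qquad\|\tilde w\|+\|D\tilde w\|\le C_K .
\]

The periodic function $\mu_i$ has mean one. Solving Poisson's equation on a torus of dimension at most four, we write $\mu_i-1=\sum_{k\in\cN_i}\partial_k\Theta_{ik}$. Here $\Theta_{ik}$ depends only on the variables in $\cN_i$, and $|\Theta_{ik}|\le C$. Since $\partial_i\Theta_{ik}=0$,
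\[
(\partial_k\Theta_{ik})\partial_if=\partial_k(\Theta_{ik}\partial_if)-\partial_i(\Theta_{ik}\partial_kf),
\]
and therefore
\[
\ip{D_if}{(\partial_k\Theta_{ik})\tilde w_i}=\sqrt{\lambda_k/\lambda_i}\,\ip{\partial_if}{\Theta_{ik}D_k^*\tilde w_i}-\ip{\partial_kf}{D_i^*(\Theta_{ik}\tilde w_i)} .
\]
The first terms on the right sum to $O(\eta)$, by (P1) and \eqref{sko2}. For the second terms, fix $k$ and a colour, and let $E$ be the set of indices $i$ of that colour with $k\in\cN_i$. By (P2), $D_l\Theta_{ik}=0$ for $i,l\in E$. So \eqref{sko2} gives
\[
\Big\|\sum_{i\in E}D_i^*(\Theta_{ik}\tilde w_i)\Big\|^2\le C_K\sum_{i\in E}\big(\|\tilde w_i\|^2+\|D\tilde w_i\|^2\big).
\]
There are six colours, and each $i$ occurs for at most four values of $k$. The Cauchy--Schwarz inequality in $k$ shows that the second terms also sum to $O(\eta)$. Combining this with \eqref{small}, we get
\begin{equation}\label{avg}
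\ip{Df}{\tilde w}=O(\eta).
\end{equation}

\medskip\noindent\emph{Step 4: removing the cutoffs.}
We have $1-\theta_i\le|\partial_ig|+|\partial_{i'}g|\le\sqrt{\lambda_i}\,(|D_ig|+|D_{i'}g|)$. By the second bound in \eqref{sko2},
\[
\sum_i|\ip{D_if}{a(1-\theta_i)w_i}|\le C_K\sum_i\|\partial_if\|\,(\|Dw_i\|+\|w_i\|)=O(\eta).
\]
Next, $1-a_j\le|D_jg|/R$ and $\|D_jf\|\le\sqrt2\,\eta\le\sqrt2$. The same bound gives $\|(1-a_j)f\|\le4\sqrt K/R$, and hence $\|(1-a)f\|\le4\sqrt K/R$. Also $\|\sum_iD_i^*w_i\|\le\sqrt{2K}$. Therefore
\[
|\ip{Df}{(1-a)w}|=\Big|\Big\langle(1-a)f,\sum_iD_i^*w_i\Big\rangle+\ip f{Da\cdot w}\Big|\le\frac{(4\sqrt2+2)K}{R}\le\frac12 .
\]
Together with \eqref{avg} and \eqref{marg}, these estimates give
\begin{equation}\label{half}
\ip{f_0}{\cG u}=\ip{Df_0}w\le\tfrac12+C_K\eta .
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Use $\tau u$ as the test function in \eqref{weak}. By \eqref{Aform} and (P1), $|\cA(f,u)|\le C\eta\|w\|$. Likewise $|\cE(f,u)|+|\ip Fu|\le C\eta\|w\|$. Since $|\tau|\|w\|\le1$, we obtain $\tau^2\ip{f_0}u=O(\eta)$. Adding \eqref{half},
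\[
1-2\eta^2\le\|f_0\|^2=\ip{f_0}{(\tau^2+\cG)u}\le\tfrac12+C_K\eta .
\]
Hence $\eta\ge1/C_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Carry out the construction of Section~\ref{sec:constr} with $\beta/A_K$ in place of $\beta$. It gives $H\in\cH_\beta$. Apply Lemma~\ref{lem:wei} and Proposition~\ref{prop:res} on the space of centred functions, and undo the rescaling. Since $e^{\pi/2}<5$, we obtain \eqref{decay} with $r_{\beta/A_K}$ in place of $r_\beta$. Finally, $r_{\beta/A_K}\ge r_\beta/A_K$.
\end{proof}

\section{Discrete Time Analysis}\label{app:disc}

Put $r=\beta\kappa^{-1/2}$ and $s=(r\kappa)^{-1/2}$. Both tend to zero as $\kappa\to\infty$. Write $z=(\kappa^{-1/2}x^{(1)},r^{1/2}x^{(2)})$ for the first two standardized coordinates. With $\chi$ as in Section~\ref{sec:constr} and a parameter $R\ge3$, define
\[
J(z)=\frac{\chi(|z|/R)}{2R}(z_2,-z_1),\qquad G=(J_1(z),sJ_2(z),0),
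\]
\[
H=I-\beta\tanh(x^{(3)})(Ge_3^\T+e_3G^\T).
\]
For $s\le1$ we have $|G|\le1$, $\dv G=0$ and $G\cdot\nabla g=0$. So $H\in\cH_\beta$, as in the proof of Proposition~\ref{prop:clt}.

Let $Z_k$ be the value of $z$ at $x_k$, and let $Y_k=x_k^{(3)}$. Put $\delta=\gamma r$, $\psi(y)=y\tanh y$ and $\zeta_{k+1}=H(x_k)^{1/2}\xi_{k+1}$. The algorithm reads
\begin{align*}
Y_{k+1}&=(1-\gamma)Y_k+\sqrt{2\gamma}\,\zeta^{(3)}_{k+1},\\
Z_{k+1}&=Z_k+\delta\big[\psi(Y_k)J(Z_k)-\diag(s^2,1)Z_k\big]+\sqrt{2\delta}\,\big(s\zeta^{(1)}_{k+1},\zeta^{(2)}_{k+1}\big).
\end{align*}
The diagonal entries of $H$ equal one, so each component of $\zeta_{k+1}$ is standard Gaussian given the past. In particular $Y$ is an autoregression with stationary law $\nu_\gamma=N(0,2/(2-\gamma))$. Let $\bar\psi=\nu_\gamma(\psi)$, so that $c\le\bar\psi\le\sqrt2$.

\begin{lemma}\label{lem:avg}
Fix $t>0$ and let $N=\lceil t/\delta\rceil$. As $\kappa\to\infty$, the law of $(Z_N,Y_N)$ converges weakly to $\mathrm{Law}(\mathsf Z_t)\otimes\nu_\gamma$, where
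\begin{equation}\label{limit}
d\mathsf Z_t=\big[\bar\psi J(\mathsf Z_t)-\mathsf Z_t^{(2)}e_2\big]dt+\sqrt2\,e_2\,dB_t,\qquad\mathsf Z_0=0.
\end{equation}
\end{lemma}
\begin{proof}
In this proof, constants may depend on everything except $\kappa$. The field $J$ is bounded and Lipschitz. For $k\le N$, the variables $Y_k$ and $Z_k$ are bounded in $L^2$, and $Z_{k+1}-Z_k$ is $O(\sqrt\delta)$ in $L^2$.

Let $Q$ be the transition kernel of $Y$, and put $u=\sum_{l\ge0}Q^l(\psi-\bar\psi)$. Since $\psi$ is Lipschitz, the series converges and $u$ has linear growth. Then
\[
\psi(Y_l)-\bar\psi=u(Y_l)-u(Y_{l+1})+m_{l+1},
\]
where the $m_{l+1}=u(Y_{l+1})-Qu(Y_l)$ are martingale differences bounded in $L^2$. Summation by parts gives
\[
\max_{k\le N}\E\Big|\delta\sum_{l<k}(\psi(Y_l)-\bar\psi)J(Z_l)\Big|=O\big(\delta+\delta N\sqrt\delta+\delta\sqrt N\big)=O(\sqrt\delta).
\]
The terms containing $s$ contribute $O(s)$ in $L^1$ over $N$ steps. By Gronwall's inequality, $Z_N$ is within $O(\sqrt\delta+s)$ in $L^1$ of the Euler scheme for \eqref{limit} driven by $\zeta^{(2)}$. That scheme converges in law to $\mathsf Z_t$.

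Finally, let $l=\lceil\delta^{-1/2}\rceil$. Then $Z_N-Z_{N-l}\to0$ in $L^1$. Also $Y_N-(1-\gamma)^lY_{N-l}$ is independent of the past up to time $N-l$, and its law tends to $\nu_\gamma$. This gives the product limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
(i) Until it leaves the ball of radius $R$, the solution of \eqref{limit} agrees with the solution of
\[
d\mathsf Z'_t=A\mathsf Z'_t\,dt+\sqrt2\,e_2\,dB_t,\qquad\mathsf Z_0'=0,\qquad A=\begin{pmatrix}0&\omega\\-\omega&-1\end{pmatrix},\qquad\omega=\frac{\bar\psi}{2R}\le\frac14 .
\]
This linear equation preserves $N(0,I)$. The eigenvalues of $A$ are $(-1\pm\sqrt{1-4\omega^2})/2$. They are uniformly separated and at most $-\omega^2$, so $\|e^{tA}\|_2\le Ce^{-ct/R^2}$. Coupling with a stationary copy bounds the distance $d$ from $\mathsf Z'_t$ to $N(0,I)$ by $Ce^{-ct/R^2}$.

The covariance of $\mathsf Z_t'$ is at most $I$. On each interval $[k,k+1]$ we have $\sup|\mathsf Z'_t|\le C(|\mathsf Z'_k|+\sup|B_t-B_k|)$. So the ball is left before time $t$ with probability at most $C(1+t)e^{-cR^2}$. Since $d(\nu_\gamma,N(0,1))\le\gamma/2$, Lemma~\ref{lem:avg} gives
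\[
\limsup_{\kappa\to\infty}\Delta_N\le Ce^{-ct/R^2}+C(1+t)e^{-cR^2}+\gamma/2 .
\]
Take $t=C_1R^2\log(1/\epsilon)$ and $R^2=C_2\log(1/\epsilon)$, choosing first $C_1$ and then $C_2$ large. The right side is then at most $\epsilon+\gamma/2$, which proves (i).

(ii) Now let $H$ be arbitrary. Since $\Lambda\le I$, $I/2\le H\le3I/2$ and $\gamma\le1$,
\[
\E[g(x_{k+1})\mid x_k]\le g(x_k)-\tfrac\gamma8|\nabla g(x_k)|^2+\tfrac92\gamma .
\]
Hence $\sum_{k<N}\E|\nabla g(x_k)|^2\le36N$. The first coordinate satisfies
\[
x^{(1)}_{k+1}=(1-\gamma/\kappa)x_k^{(1)}-\gamma\big((H-I)\nabla g\big)_1(x_k)+\sqrt{2\gamma}\,\zeta^{(1)}_{k+1}.
\]
Therefore $\E|x_N^{(1)}|\le6\beta\gamma N+\sqrt{3\gamma N}$. For $N\le\sqrt\kappa/(60\beta\gamma)$ and large $\kappa$, this is at most $0.13\sqrt\kappa$. The function $\min\{|z_1|,1\}$ has mean greater than $0.63$ under $N(0,I)$. So $\Delta_N\ge1/2$.

(iii) For constant $H$, the vector $x_N$ is centred Gaussian with covariance
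\[
2\gamma\sum_{k<N}H^{1/2}\big(I-\gamma H^{1/2}\Lambda H^{1/2}\big)^{2k}H^{1/2}\le3\gamma N\,I .
\]
For $N\le\kappa/(300\gamma)$ this gives $\E|x_N^{(1)}|\le0.1\sqrt\kappa$, and the same test function applies.
\end{proof}

\end{document}
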